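# A Short Proof of the Generalization Guarantee for Active Learning with a Weak Labeler

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak Labeler Active Cover (WL-AC), due to Chen et al. (2022), is a streaming active learner that uses cheap, unreliable labels to save queries to an accurate labeler. Its main theorem bounds the excess risk of every hypothesis that is active after block $m$ by $O(\Delta_m^*)$, where $\Delta_m^*$ is a population confidence radius. The known proof modifies the analysis of Active Cover and refers to that analysis for several steps. We give a short, self-contained proof of the bound $4\gamma\Delta_m^*$, where $\gamma$ is the algorithm's radius parameter. It holds for every admissible block schedule and choice of constants. We measure all deviations on a population scale that increases with time, so that the induction step reduces to a second-moment calculation. We also show that the lower-order term in the final output bound printed with the original theorem needs a correction.

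## 1 Introduction

An active learner tries to match the accuracy of passive learning while paying for only a few labels. Active Cover (AC; Huang et al., 2015) does this by imputing labels where all plausible hypotheses agree and querying at random elsewhere. WL-AC (Chen et al., 2022) adds a weak labeler, whose labels enter through a doubly robust loss. The main theorem on WL-AC, Theorem 4.1 of that paper, says that the excess risk guarantee of AC survives this change, however bad the weak labeler is.

The only proof we know of is the original one. It passes through a deviation lemma, separate propositions on regret and error concentration, a corollary, an induction on four statements, and a final comparison of the empirical radius $\Delta_m$ with $\Delta_m^*$. Most of the regret proposition and two of the three estimates in the induction are left to Huang et al. Much of this length comes from expressing the deviations in block $m$ through empirical quantities of the same block. The resulting inequalities then have to be solved against one another.

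The empirical scale causes a second difficulty. An auxiliary lemma in that proof uses the monotonicity of the cumulative empirical loss. This holds for AC, but a doubly robust loss can be negative.

We work on the population scale throughout. **(1)** We prove the main theorem with an explicit constant (Theorem 4.1). The argument consists of three short lemmas, together with a Chernoff bound for the evaluation of the weak labeler. No result about AC or WL-AC is assumed. **(2)** The proof allows negative losses, because it never needs an empirical quantity to be monotone. **(3)** We derive the final output bound and show that the version printed by Chen et al., which omits a factor $\log n$ in the lower-order term, is false (Proposition 4.2). Appendix A credits the ideas we take from earlier work.

## 2 Preliminaries

Let $\mathcal H$ be a finite class of maps $\mathcal X\to\{0,1\}$. The stream consists of i.i.d. triples $(x,y,y^{\rm WL})$ with binary labels. Write $\operatorname{err}(h)=\mathbb P(h(x)\ne y)$, fix a minimizer $h^*\in\mathcal H$, and put $\operatorname{reg}(h)=\operatorname{err}(h)-\operatorname{err}(h^*)$.

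**Weak labeling oracle.** The learner sees $x$ and $y^{\rm WL}$ for free and pays to see $y$. Let $w(x)=\mathbb P(y^{\rm WL}\neq y\mid x)$. We keep the assumption of Chen et al.

**Assumption 2.1.** For each region $D$, the learner is given $\kappa(D)$ such that $w(x)\le\kappa(D)\,w(x')$ for all $x,x'\in D$.

**Protocol and parameters.** There are $M$ blocks, and block $m$ contains $L_m$ training points. With $\tau_m=L_1+\dots+L_m$, the schedule satisfies $L_1=3$ and $1\le L_{m+1}\le\tau_m$. Counting the points used to evaluate the weak labeler, a run reads between $\tau_M$ and $9\tau_M$ points (Lemma C.1). The horizon $n$ is any fixed number in this range. Put
$$\epsilon_m=\frac{32\log(|\mathcal H|\tau_m/\delta)}{\tau_m}.$$
The admissible constants are those of Chen et al.:
$$
\begin{gathered}
\alpha\ge1,\quad \eta\ge864,\quad \gamma\ge\eta/4,\quad c_1\ge6\alpha,\quad c_2\ge\eta c_1^2/2+13,\quad c_3\ge1,\\
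0\le\xi\le\frac1{8n\epsilon_M\log n},\qquad \beta^2\le\frac{\eta}{864\gamma n\epsilon_M\log n}.
\end{gathered}\tag{1}
$$

**Other notations.** Logarithms are natural unless a base is shown. The set $\operatorname{DIS}(A)$ consists of the points where two members of $A$ disagree. Probabilities and expectations involving an unindexed $x$ are over a fresh triple, with the state of the algorithm held fixed.

## 3 WL-AC and the ideas of the proof

The algorithm starts from $A_1=\mathcal H$ and any $h_1\in\mathcal H$. Block $m$ works on $D_m=\operatorname{DIS}(A_m)$, whose probability we denote by $\mu_m$. It runs in one of two modes, WL or NOWL. Block 1 skips Phase 1 and uses mode NOWL with $P_1\equiv1$.

**Phase 1: choice of mode and query probability.** The routine WL-EVAL, described below, selects the mode. In mode WL it also returns an estimate $W_m\le1$ of the conditional weak label error. Let $I_{m,h}(x)=\mathbb 1[h(x)\ne h_m(x),\,x\in D_m]$. The query probability $P_m$ minimizes $\mathbb E[1/(1-P(x))]$ over $P:\mathcal X\to[0,1]$, subject to $P\ge P_{\min,m}$ on $D_m$ and, for all $h\in\mathcal H$,
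$$
\begin{aligned}
\mathbb E[I_{m,h}/P]&\le b_m(h)&&\text{in mode NOWL},\\
W_m\,\mathbb E[I_{m,h}/P]&\le\tfrac12\big(b_m(h)-\mathbb E I_{m,h}\big)&&\text{in mode WL}.
\end{aligned}\tag{OP}
$$
In terms of the quantities computed in Phase 3 of the previous block,
$$
b_m(h)=2\alpha^2\,\mathbb E I_{m,h}+2\beta^2\gamma\,\widehat{\operatorname{reg}}_{m-1}(h)\,\tau_{m-1}\Delta_{m-1}+\xi\tau_{m-1}\Delta_{m-1}^2,
$$
$$
P_{\min,m}=\min\Bigg\{\frac{c_3}{\sqrt{\widehat E_{m-1}/(n\epsilon_M)}+\log\tau_{m-1}},\ \frac12\Bigg\}.
$$

**Phase 2: data collection.** Draw training points $t=\tau_{m-1}+1,\dots,\tau_m$, where $\tau_0=0$. If $x_t\notin D_m$, set $\ell_t(h)=\mathbb 1[h(x_t)\ne h_m(x_t)]$. Otherwise draw $Q_t\sim\text{Bernoulli}(P_m(x_t))$, query $y_t$ if $Q_t=1$, and set
$$
\ell_t(h)=\begin{cases}
\dfrac{Q_t}{P_m(x_t)}\,\mathbb 1[h(x_t)\ne y_t]&\text{in mode NOWL},\\[2ex]
\dfrac{Q_t}{P_m(x_t)}\big(\mathbb 1[h(x_t)\ne y_t]-\mathbb 1[h(x_t)\ne y_t^{\rm WL}]\big)+\mathbb 1[h(x_t)\ne y_t^{\rm WL}]&\text{in mode WL}.
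\end{cases}
$$

**Phase 3: update.** Let $h_{m+1}$ minimize $\widehat F_m(h)=\sum_{t\le\tau_m}\ell_t(h)$ over $\mathcal H$, and set
$$
\widehat{\operatorname{reg}}_m(h)=\frac{\widehat F_m(h)-\widehat F_m(h_{m+1})}{\tau_m},\qquad \widehat E_m=\max\{\widehat F_m(h_{m+1}),0\},
$$
$$
\Delta_m=c_1\sqrt{\epsilon_m\widehat E_m/\tau_m}+c_2\epsilon_m\log\tau_m,\qquad A_{m+1}=\{h:\widehat{\operatorname{reg}}_m(h)\le\gamma\Delta_m\}.
$$

**WL-EVAL.** Put $\Lambda=\log(2M\log(n)/\delta)$ and $a_m=\widehat E_{m-1}/\tau_{m-1}+\Delta_{m-1}$. Let $N_m\le L_m\mu_m$ be the expected number of Phase 2 queries that mode NOWL would make. For an integer $k$, let $\hat q_k$ be the frequency of the event $\{x\in D_m,\ y\ne y^{\rm WL}\}$ among the block's first $\lceil2^{k+1}\Lambda\rceil$ evaluation points, which are drawn as needed. Put
$$U_k=\min\{\hat q_k+2^{-k},\mu_m\},\qquad W^{(k)}=\min\{\kappa(D_m)U_k/\mu_m,1\}.$$

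1. If $N_m\le12\Lambda\mu_m/a_m$, return NOWL.
2. Let $k_0=\lceil\log_2(6/a_m)\rceil$. If $U_{k_0}\ge a_m$, return NOWL.
3. Return WL with $W_m=W^{(k)}$, for the first $k\ge k_0$ such that $\max\{4N_mW^{(k)},\,L_mP_{\min,m}\mu_m\}\le2^{k+1}\Lambda\mu_m$.

**Remark 3.1 (Reading of the pseudocode).** Where the pseudocode of Chen et al. differs from the process they analyze, we follow their analysis. Thus $\tau_m$ counts training points, and $P_m\ge P_{\min,m}$ is enforced. Each point keeps its weak label and the estimator of its own block. The evaluation sample is i.i.d. given $D_m$, so it is drawn afresh; Remark C.2 discusses reuse. We also fill two omissions. Block 1 is fully queried, as in AC, and we take a positive part in $\widehat E_m$ so that its square root is defined.

The proof rests on three ideas.

**❶ A monotone scale.** The cumulative population radius $\tau_m\Delta_m^*$ increases with $m$ on every sample path. Everything inherited from earlier blocks can therefore be bounded in terms of its current value. No empirical quantity from the current block enters our second-moment bounds.

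**❷ A coarse estimate of the error.** The radius depends on the empirical error only through a square root. Hence it suffices to estimate the cumulative error of $h^*$ within a constant multiple of the *square* of the scale on which that root is needed. This leaves room for the extra variance of the doubly robust loss.

**❸ One test for concentration.** A sum stays within $T/2$ of its conditional mean if its terms are at most $T/d$ and their second moments add up to at most $T^2/(2d)$, where $d=\tau_m\epsilon_m$. We apply this test to the regrets and to the error. There is no system of inequalities to solve afterwards.

## 4 Theoretical guarantees

### 4.1 Generalization guarantees

Define
$$
\overline{\operatorname{err}}_m(h)=\frac1{\tau_m}\sum_{j\le m}L_j\,\mathbb P(h(x)\ne y,\ x\in D_j),\qquad
\Delta_m^*=c_1\sqrt{\epsilon_m\overline{\operatorname{err}}_m(h^*)}+c_2\epsilon_m\log\tau_m .
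$$

**Theorem 4.1 (Main theorem).** *Let $0<\delta<1/e$. With probability at least $1-\delta$, for all $m=1,\dots,M$ we have $h^*\in A_{m+1}$ and*
$$\operatorname{err}(h)-\operatorname{err}(h^*)\le4\gamma\Delta_m^*\qquad\text{for all }h\in A_{m+1}.$$
*On the same event, the output $h_M$ and every member of $A_{M+1}$, including $h_{M+1}$, have excess risk at most*
$$
8\gamma\Delta_M^*=O\Bigg(\sqrt{\frac{\overline{\operatorname{err}}_M(h^*)\log(|\mathcal H|n/\delta)}{n}}+\frac{\log(|\mathcal H|n/\delta)\log n}{n}\Bigg).\tag{2}
$$

The proof is in Appendices B–D. The original argument leads to the constant $16\gamma$. It also assumes $|\mathcal H|/\delta>\sqrt{192}$, which we do not need.

### 4.2 Discussion of the final output bound

Chen et al. present the output bound as an immediate consequence of the bound for block $M$, but they print its last term as $\log(|\mathcal H|n^2/\delta)/n$. This drops the factor $\log\tau_M$ in $\Delta_M^*$. No other argument can recover the printed form, as we show in Appendix E.

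**Proposition 4.2.** *With its last term replaced by $\log(|\mathcal H|n^2/\delta)/n$, the excess risk bound (2) is false for both $h_M$ and $h_{M+1}$, even when $\operatorname{err}(h^*)=0$.*

## 5 Conclusions

The generalization guarantee of WL-AC follows from one induction on the population radius. Taking every block in mode NOWL gives the same short proof for AC under the constants (1). We have not revisited the label complexity bounds. We also leave open the exact logarithmic factor needed in the last term of (2).

## Appendix A: Related works

Zhang and Chaudhuri (2015) treat weak labelers by learning where they differ from the strong labeler. Chen et al. (2022) instead use the doubly robust estimator, following Wei et al. (2020).

The closest arguments to ours are those of Huang et al. (2015) and Chen et al. From them we take three ideas:

- the inductive comparison of empirical and expected regret up to a factor $1\pm\frac12$;
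- the triangle inequality through $h_j$ when applying (OP), followed by a harmonic sum over blocks;
- the fact that imputed labels favor $h^*$, which goes back to Dasgupta et al. (2007) and Hsu (2010).

Agarwal et al. (2014) use a similar induction for contextual bandits, where the radius is deterministic. Lemma D.1 is a standard argument: the exponential supermartingale of Freedman (1975), in the quadratic form used by Beygelzimer et al. (2011), with truncation and a union bound over scales.

Our contribution is the population invariant (6) and its direct verification. These replace the two concentration propositions, their corollary, the auxiliary monotonicity lemma and the self-referential bound on $\Delta_m$.

## Appendix B: Notations for analysis

**Expected losses.** Let $\mathbb E_t$ denote expectation given everything that precedes training point $t$, including Phase 1 of its block. In block $j$, put $\tilde y=y$ on $D_j$ and $\tilde y=h_j(x)$ off $D_j$. In both modes,
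$$\mathbb E_t\,\ell_t(h)=e_j(h):=\mathbb P(h(x)\ne\tilde y).$$
The losses are bounded random variables, by induction on the blocks using $P_j\ge P_{\min,j}$. Define
$$
E_m=\tau_m\overline{\operatorname{err}}_m(h^*),\qquad
R_m(h)=\sum_{j\le m}L_j\big(e_j(h)-e_j(h^*)\big),\qquad
\widehat R_m(h)=\widehat F_m(h)-\widehat F_m(h^*).
$$

**Imputed labels.** Suppose $h^*\in A_j$. Since also $h_j\in A_j$, we have $\tilde y=h^*(x)$ off $D_j$. There $\mathbb 1[h\ne h^*]\ge\mathbb 1[h\ne y]-\mathbb 1[h^*\ne y]$, and both sides vanish if $h\in A_j$. Therefore
$$e_j(h)-e_j(h^*)\ge\operatorname{reg}(h)\ge 0,\quad\text{and}\quad e_j(h)-e_j(h^*)=\operatorname{reg}(h)\ \text{ if }h\in A_j.\tag{3}$$
Consequently, if $h^*\in A_1\cap\dots\cap A_m$, then
$$\sum_{j\le m}L_je_j(h^*)=E_m,\qquad R_1(h)\le\dots\le R_m(h),\qquad R_m(h)\ge\tau_m\operatorname{reg}(h).\tag{4}$$

**The population scale.** Put $d_m=\tau_m\epsilon_m$ and $K=\eta c_1/8\ge648\alpha$, and define
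$$
S_m=\sqrt{E_m}+\frac{c_2}{c_1}\sqrt{d_m}\log\tau_m,\qquad \Gamma_m=K\sqrt{d_m}\,S_m .
$$
Then $\tau_m\Delta_m^*=c_1\sqrt{d_m}\,S_m=8\Gamma_m/\eta$. The sequences $d_m$, $S_m$ and $\Gamma_m$ are increasing. Since $c_2/c_1\ge4K$ and $\log\tau_m>1$,
$$
E_m\le S_m^2,\qquad \log\tau_m\le\frac{S_m}{4K\sqrt{d_m}},\qquad K^2d_m\le\Gamma_m\le\Gamma_m\log\tau_m\le\frac{S_m^2}4.\tag{5}
$$

## Appendix C: Guarantees of the weak label evaluation

Let $q_m=\mathbb P(x\in D_m,\ y\ne y^{\rm WL})$. Call a run *valid* if every block $m$ in mode WL satisfies
$$q_m\le2a_m\qquad\text{and}\qquad w(x)\le2W_m\ \text{ for all }x\in D_m.$$

**Lemma C.1.** *WL-EVAL draws at most $8L_m$ points in block $m$. The run is valid with probability at least $1-\delta/2$.*

*Proof.* If Step 1 does not return, then $\mu_m>0$ and $2^{k_0+1}\Lambda<24\Lambda/a_m<2L_m$. The condition in Step 3 holds once $2^{k+1}\Lambda\ge4L_m$. So every level that is visited has $2^{k+1}\Lambda<8L_m$, which proves the first claim.

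Condition on the history before block $m$. Chernoff's bound says that the average of $N$ independent Bernoulli$(q)$ variables is at most $q-s$ with probability at most $e^{-Ns^2/(2q)}$, for $q,s>0$. Take $s=q_m/2+2^{-k}$, so that $s^2\ge2q_m2^{-k}$. This gives
$$\mathbb P\big(q_m>2(\hat q_k+2^{-k})\big)\le e^{-2\Lambda}.$$
The event is empty if $q_m=0$ or $k\le1$. Since $\Lambda\ge1$, visited levels satisfy $2^k<4n$, so at most $3\log n$ values of $k$ matter. The total failure probability is at most $3M\log(n)e^{-2\Lambda}\le\delta/2$.

Outside these events $q_m\le2U_k$ at every visited level, because also $q_m\le\mu_m$. In mode WL, Step 2 then gives $q_m\le2a_m$. Averaging Assumption 2.1 over $x'\in D_m$ gives $w(x)\le\min\{\kappa(D_m)q_m/\mu_m,1\}\le2W_m$. ∎

**Remark C.2.** The pseudocode of Chen et al. carries evaluation points over from earlier blocks. Their analysis applies Bernstein's inequality with $D_m$ held fixed, which treats those points as fresh. Only Lemma C.1 depends on this choice. Their event $\mathcal E_{\rm WL}$ asserts $q_m\le2\hat q_k+2^{-k}$ and so implies validity. Thus Appendix D also proves the theorem's conclusion for reused samples on $\mathcal E_{\rm WL}$, outside an event of probability $\delta/2$. We do not claim a bound on $\mathbb P(\mathcal E_{\rm WL})$ for reused samples, on which $D_m$ may depend.

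## Appendix D: Generalization guarantees and their analysis

### D.1 Deviation bound

**Lemma D.1.** *Let $X_1,\dots,X_N$ be bounded and adapted, with $\mathbb E_t$ the expectation given the past of $X_t$. Let $d,T_0>0$ be constants. With probability at least $1-2Ne^{-d/9}$, every $T\in[T_0,NT_0]$ for which*
$$\max_t|X_t|\le\frac Td\qquad\text{and}\qquad V:=\sum_t\mathbb E_tX_t^2\le\frac{T^2}{2d}\tag{$*$}$$
*also satisfies $\big|\sum_t(X_t-\mathbb E_tX_t)\big|\le T/2$.*

*Proof.* Put $Z=\sum_t(X_t-\mathbb E_tX_t)$. For all real $u$ we have $e^u\mathbb 1[u\le1]\le1+u+u^2$. For fixed $\lambda$, it follows that
$$\mathbb E_t\big[e^{\lambda X_t}\mathbb 1[\lambda X_t\le1]\big]\le\exp\big(\lambda\mathbb E_tX_t+\lambda^2\mathbb E_tX_t^2\big).$$
Hence $Y_\lambda=e^{\lambda Z-\lambda^2V}\prod_t\mathbb 1[\lambda X_t\le1]$ has mean at most 1. By Markov's inequality, with the stated probability $Y_\lambda\le e^{d/9}$ for all $2N$ values $\lambda=\pm2d/(3kT_0)$, $k=1,\dots,N$.

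On this event, suppose $T$ satisfies $(*)$ and $|Z|>T/2$. Take $k=\lceil T/T_0\rceil$ and give $\lambda$ the sign of $Z$. Then $u=|\lambda|T/d$ lies in $[\frac13,\frac23]$, so all the indicators equal 1. We obtain $\log Y_\lambda>d(u-u^2)/2\ge d/9$, a contradiction. ∎

### D.2 The invariant and its consequences

Call block $m$ *accurate* if $h^*\in A_1\cap\dots\cap A_m$ and
$$
|\widehat R_m(h)-R_m(h)|\le\frac{R_m(h)+\Gamma_m}2\quad\text{for all }h\in\mathcal H,\qquad
|\widehat F_m(h^*)-E_m|\le\frac{S_m^2}8.\tag{6}
$$
The next two lemmas are deterministic.

**Lemma D.2.** *If block $m$ is accurate, then:*

*(a) $\tau_m\widehat{\operatorname{reg}}_m(h^*)\le\Gamma_m/2$, and for all $h$,*
$$\tau_m\widehat{\operatorname{reg}}_m(h)\le\tfrac32R_m(h)+\Gamma_m,\qquad \operatorname{reg}(h)\le2\,\widehat{\operatorname{reg}}_m(h)+\Gamma_m/\tau_m;$$

*(b) $\widehat E_m\le\frac54S_m^2$ and $\frac12\Delta_m^*\le\Delta_m\le\frac32\Delta_m^*$;*

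*(c) $h^*\in A_{m+1}$, and $\operatorname{reg}(h)\le4\gamma\Delta_m^*$ for all $h\in A_{m+1}$.*

*Proof.* (a) By (6),
$$\tfrac12\big(R_m(h)-\Gamma_m\big)\le\widehat R_m(h)\le\tfrac12\big(3R_m(h)+\Gamma_m\big).$$
Since $R_m\ge0$, we get $\tau_m\widehat{\operatorname{reg}}_m(h^*)=-\widehat R_m(h_{m+1})\le\Gamma_m/2$. Thus $\widehat R_m(h)\le\tau_m\widehat{\operatorname{reg}}_m(h)\le\widehat R_m(h)+\Gamma_m/2$. The display and (4) now give the other two claims.

(b) By (6), (a) and (5), $|\widehat F_m(h_{m+1})-E_m|\le S_m^2/8+\Gamma_m/2\le S_m^2/4$. As $E_m\ge0$, also $|\widehat E_m-E_m|\le S_m^2/4$, which gives the first claim. Using $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$,
$$\tau_m|\Delta_m-\Delta_m^*|=c_1\sqrt{d_m}\,\Big|\sqrt{\widehat E_m}-\sqrt{E_m}\Big|\le\tfrac12c_1\sqrt{d_m}\,S_m=\tfrac12\tau_m\Delta_m^*.$$

(c) We have $\Gamma_m/\tau_m=\eta\Delta_m^*/8\le\gamma\Delta_m^*/2$. So (a) and (b) give $\widehat{\operatorname{reg}}_m(h^*)\le\gamma\Delta_m$. For $h\in A_{m+1}$ they give $\operatorname{reg}(h)\le2\gamma\Delta_m+\gamma\Delta_m^*/2\le4\gamma\Delta_m^*$. ∎

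### D.3 Second moments under the query strategy

**Lemma D.3.** *Suppose the run is valid and all blocks before $m$ are accurate. Then $(*)$ holds, with $N=\tau_m$ and $d=d_m$, in each of these cases:*

*(i) $X_t=\ell_t(h^*)$ and $T=S_m^2/4$;*

*(ii) $X_t=\ell_t(h)-\ell_t(h^*)$ and $T=R_m(h)+\Gamma_m$, for any $h\in\mathcal H$.*

*Proof.* By Lemma D.2(c), $h^*\in A_j$ for all $j\le m$, so (3) and (4) apply. Drop the index $m$ from $d,E,S,\Gamma,R$, and put $g=\log\tau_m$. Note that $n\epsilon_M\ge d$ and $\log n\ge g$. Since $u\le2\log(1+u)$ on $[0,1]$,
$$\sum_{j=2}^m\frac{L_j}{\tau_{j-1}}\le2\sum_{j=2}^m\log\frac{\tau_j}{\tau_{j-1}}\le2g.\tag{7}$$
For $2\le j\le m$, Lemma D.2 and the monotonicity of the scale give
$$\widehat E_{j-1}\le\tfrac54S^2,\qquad\tau_{j-1}\Delta_{j-1}\le12\Gamma/\eta,\qquad\tau_{j-1}\operatorname{reg}(h_j)\le\Gamma.\tag{8}$$

*Size of the terms.* By (8) and (5), on $D_j$ we have
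$$1/P_j\le\max\Big\{2,\ \sqrt{5/4}\;S/\sqrt d+g\Big\}\le B:=2S/\sqrt d .$$
Every loss lies in $\{0,\,1,\,1/P_j,\,1-1/P_j\}$. Hence $|X_t|\le2B=4\Gamma/(Kd)\le T/d$, because $T\ge\Gamma$ in both cases.

*Second moments in case (i).* Let $t$ belong to block $j$. The loss of $h^*$ vanishes off $D_j$. In mode NOWL, $\mathbb E_tX_t^2\le Be_j(h^*)$.

In mode WL, the loss on $D_j$ is $\mathbb 1[h^*(x_t)\ne y_t]$ when the weak label is correct. Otherwise it is $Q_t/P_j$ or $1-Q_t/P_j$, and both have second moment at most $1/P_j$. So $\mathbb E_tX_t^2\le B(e_j(h^*)+q_j)$. Validity, (8) and (5) give
$$\tau_{j-1}q_j\le\tfrac52S^2+24\Gamma/\eta\le3S^2.$$
Summing with (4) and (7), and then using (5),
$$V\le B(E+6gS^2)\le7gBS^2\le\frac{7S^4}{2Kd}=\frac{56}K\cdot\frac{T^2}d\le\frac{T^2}{2d}.$$

*Second moments in case (ii).* Let $t$ belong to block $j\ge2$. If $h(x_t)=h^*(x_t)$, then $X_t=0$. The points off $D_j$ contribute at most $e_j(h)$ to $\mathbb E_tX_t^2$. At each remaining point $x$ we have $I_{j,h}(x)+I_{j,h^*}(x)=1$, and the second moment given $x_t=x$ is as follows.

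- In mode NOWL, it equals $1/P_j(x)$.
- In mode WL, $X_t=\pm1$ if the weak label is correct, and $X_t=\pm(2Q_t/P_j(x)-1)$ otherwise. By validity, the second moment is at most $1+4w(x)/P_j(x)\le1+8W_j/P_j(x)$.

In either mode, (OP) yields
$$\mathbb E_tX_t^2\le e_j(h)+4b_j(h)+4b_j(h^*).$$
The triangle inequality through $\tilde y$, followed by (3) for $h_j\in A_j$, gives
$$\mathbb EI_{j,h}+\mathbb EI_{j,h^*}\le e_j(h)+e_j(h^*)+2e_j(h_j)=e_j(h)+3e_j(h^*)+2\operatorname{reg}(h_j).$$
Lemma D.2(a) and (4) give $\tau_{j-1}\big(\widehat{\operatorname{reg}}_{j-1}(h)+\widehat{\operatorname{reg}}_{j-1}(h^*)\big)\le\frac32T$. By (1), $\beta^2\gamma\le\eta/(864dg)$ and $\xi\le1/(8dg)$. Substituting these bounds and (8) into $b_j$, and using $\Gamma\le T$,
$$
\mathbb E_tX_t^2\le9\alpha^2\big(e_j(h)+3e_j(h^*)\big)+\frac1{\tau_{j-1}}\Big(18\alpha^2\Gamma+\frac{T^2}{6dg}+\frac{144\,T^2}{\eta^2dg}\Big).
$$
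In block 1 the first term alone suffices, since there $\mathbb E_tX_t^2=\mathbb P(h\ne h^*)\le e_1(h)+e_1(h^*)$. Summing with (4) and (7),
$$V\le9\alpha^2\big(R(h)+4E+4g\Gamma\big)+\Big(\frac13+\frac{288}{\eta^2}\Big)\frac{T^2}d .$$
By (5), $R(h)\le T^2/\Gamma\le T^2/(K^2d)$ and $4E+4g\Gamma\le5S^2=5\Gamma^2/(K^2d)\le5T^2/(K^2d)$. Therefore
$$V\le\Big(\frac{54}{648^2}+\frac13+\frac{288}{864^2}\Big)\frac{T^2}d\le\frac{T^2}{2d}.\qquad∎$$

### D.4 Proof of the main theorem

For each $m$, apply Lemma D.1 to the $|\mathcal H|+1$ sequences of Lemma D.3, with $N=\tau_m$ and $d=d_m$. In each case let $T_0$ be the deterministic number obtained from $T$ by replacing $E_m$ and $R_m(h)$ with 0. The probability that some application fails is at most
$$\sum_m2(|\mathcal H|+1)\,\tau_m\Big(\frac{\delta}{|\mathcal H|\tau_m}\Big)^{32/9}\le4\delta^3\sum_{\tau\ge3}\tau^{-2}\le\frac\delta2 .$$
By Lemma C.1, with probability at least $1-\delta$ no application fails and the run is valid. We show by induction that on this event every block is accurate.

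Suppose all blocks before $m$ are accurate, which is vacuous for $m=1$. Then $h^*\in A_1\cap\dots\cap A_m$, and $E_m$ and $R_m(h)$ lie in $[0,\tau_m]$. To see that $T\in[T_0,\tau_mT_0]$, put $s=S_m-\sqrt{E_m}\ge4K$. Since $\tau_m\ge3$, we have $S_m^2\le2s^2+2\tau_m\le\tau_ms^2$. This settles case (i), and in case (ii) it gives $T\le\tau_m+\sqrt{\tau_m}\,T_0\le\tau_mT_0$.

Lemma D.3 supplies $(*)$, so each sum is within $T/2$ of $\sum_t\mathbb E_tX_t$. The latter equals $E_m$ in case (i) and $R_m(h)$ in case (ii). These are the inequalities (6), so block $m$ is accurate.

Lemma D.2(c) now gives the first assertion of Theorem 4.1. For the second, let $M\ge2$. Then $h_M\in A_M$, and
$$\Delta_{M-1}^*\le(\tau_M/\tau_{M-1})\Delta_M^*\le2\Delta_M^*$$
because $\tau_m\Delta_m^*$ increases. The case $M=1$ is trivial, as $\Delta_1^*>1$. Finally, $n/9\le\tau_M\le n$ gives the order of magnitude in (2). ∎

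## Appendix E: Analysis of the lower-order term

This appendix is not used in the proof of Theorem 4.1.

*Proof of Proposition 4.2.* Fix $\delta=1/4$ and admissible $\alpha,\eta,\gamma,c_1,c_2,c_3$. Take $\xi$ and $\beta$ as large as (1) allows, use the schedule $\tau_j=3\cdot2^{j-1}$, and let $M\to\infty$. Let $x$ be uniform on $r=\lceil n/(\log n)^{1/3}\rceil$ points, and let $\mathcal H$ contain all $2^r$ classifiers. Let $y=h^*(x)$, and let $y^{\rm WL}$ be an independent fair coin, so that we may take $\kappa=1$. The proposed bound is then $O(r/n)=o(1)$.

We first count queries. In block $j+1$, put
$$p_j=\frac{c_3}{\log\tau_j}+\frac2{\xi\tau_j\Delta_j^2}.$$
If $p_j<1$, the constant function $p_j$ is feasible in either mode. Indeed $p_j\ge P_{\min,j+1}$, and both right-hand sides in (OP) are at least $\xi\tau_j\Delta_j^2/2\ge1/p_j$. By optimality and Jensen's inequality, $\mathbb EP_{j+1}(x)\le p_j$. This is also trivially true if $p_j\ge1$.

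Uniformly in $j$, we have $d_j=\Theta(r)$, $\Delta_j\ge c_2d_j\log(\tau_j)/\tau_j$ and $\xi=\Theta(1/(r\log n))$. So the expected number of Phase 2 queries is at most
$$
3+\sum_{j<M}\tau_j\cdot O\Big(\frac1{\log\tau_j}+\frac{\tau_j\log n}{r\log^2\tau_j}\Big)=O\Big(\frac n{\log n}+\frac{n^2}{r\log n}\Big)=o(r).
$$

Now draw $h^*$ uniformly from $\mathcal H$. Phase 1 uses labels only through the indicators $\mathbb 1[y\ne y^{\rm WL}]$, which are fair coins independent of $h^*$. Given all the information that the algorithm uses, $h^*$ is therefore still uniform on the points never queried in Phase 2. Hence each of $h_M$ and $h_{M+1}$ has expected error at least $\frac12-o(1)$, and for each of them some fixed $h^*$ attains this. An error bound of $o(1)$ holding with probability $3/4$ would make the expected error at most $\frac14+o(1)$, a contradiction. ∎
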